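# Recovering All but Õ(r²n/p) Entries of Any Rank-r Matrix in Nearly Linear Time from Random Samples with Randomly Located Gross Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for robust matrix completion assume that the unknown matrix is incoherent. We give a scalable factorization method that needs only bounds on its rank and on the size of its entries. Each entry of an n×n matrix of rank r is observed with probability p, and each observed entry is corrupted with a known constant probability below 1/2. The matrix, and errors of any size at least ε, may be chosen after these locations are drawn. Our method recovers all but Õ(r²n/p) entries to accuracy ε. Its arithmetic cost is linear in the input size, up to a polynomial in r, log n and the number of digits required. The number of exceptional entries is independent of coherence, conditioning and ε, and is within a factor Õ(r) of a lower bound for all estimators. Some randomness of the locations is necessary: if learning parity with noise is subexponentially hard, a further o(1) fraction of adversarial errors makes the missing entries unpredictable in polynomial time at rank n^{o(1)}.

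**Keywords:** Robust matrix completion, Robust principal component analysis, Bilinear factorization, Coherent matrices

## 1. Introduction

Robust matrix completion (RMC) asks for a low-rank matrix L when many entries are missing and some of the others are grossly wrong. The standard estimator solves

$$\min_X\ \|\mathcal P_\Omega(D-X)\|_1+\lambda\|X\|_*,\tag{1}$$

where D holds the data and Ω is the observed set. Shang, Liu, Tong, Cheng and Cheng [1] made (1) scalable by storing X as a product of two thin factors. Their analysis concerns the objective value. That a minimizer equals L is inherited from the convex theory, which requires the singular vectors of L to be spread evenly over the coordinates. This incoherence condition already fails at rank one if the rows have very different scales.

We ask what a scalable method can recover when the condition is removed. It cannot recover every entry, because a matrix with one nonzero entry is both low-rank and sparse. We show that little more has to be lost. For example, take any n×n integer matrix of constant rank and polynomially bounded entries, and replace a random 49% of its entries by arbitrary wrong integers. Then all but Õ(n) of the n² entries can be restored exactly in Õ(n²) arithmetic operations.

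The thin factorization of [1] does more here than save time. It keeps the *error* of low rank, and a low-rank error can always be flattened by rescaling its rows and columns. This fact takes the place of incoherence.

Our contributions are the following.

1. For random sampling and randomly located errors of known rate below 1/2, we recover all but Õ(r²n/p) entries of every rank-r matrix in nearly linear time (Theorem 1).
2. We give a reweighted factorization scheme that finds suitable row and column scales from the corrupted data. Its sample size does not grow with the range of those scales (Theorem 7).
3. We show that a spectral test on a thin factorization bounds the number of its wrong entries (Lemma 4).
4. We prove that Ω(rn/p) wrong entries are unavoidable for p ≤ 1/2 and r ≤ pn. Under a standard hardness assumption, we rule out an extension to adversarial locations (Section 6).

Section 2 gives background and Section 3 states the main result. Section 4 describes the algorithms, Section 5 analyzes them, and Section 6 gives the lower bounds. The longer proofs are in the appendices.

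## 2. Background

Let L be m×n and put N = m+n. We write ‖·‖₁, ‖·‖₂, ‖·‖_F and ‖·‖\_* for the entrywise ℓ₁, spectral, Frobenius and trace norms. The all-ones matrix is **1**, and ∘ and abs(·) act entrywise. A *line* is a row or a column. For a function c on lines, A^c is the matrix with entries c_i A_ij c_j. If 0 ≤ c ≤ 1, this operation increases no singular value. Constants C and c₀, c₁ are absolute.

Program (1) recovers an incoherent matrix from a constant fraction of randomly located errors [2, 3, 4]. Without incoherence, exact recovery includes the planted clique problem [5]. A clique of size √n occupies only n entries, so this barrier leaves room for our result.

We use four standard tools.

* **(T1)** If W is m×n with independent centered entries, bounded by b and of variance at most v, then E‖W‖₂ ≤ C(√(Nv) + b√(log N)) [6].
* **(T2)** For independent random signs ξ_i and 1-Lipschitz functions φ_i vanishing at 0, E sup_t Σξ_iφ_i(t_i) ≤ E sup_t Σξ_i t_i over any bounded set of vectors t [7].
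* **(T3)** A convex 1-Lipschitz function of independent variables, each confined to an interval of length b, exceeds its mean by t with probability at most exp(−t²/2b²) [8].
* **(T4)** O(log N · log(1/β)) products with a matrix G and its transpose give unit vectors with uᵀGv ≥ ‖G‖₂/2, except with probability β [9]. Likewise, O(log(N/β)) products with Gaussian vectors estimate all squared row norms within a factor 2 [10].

Running time is counted in real arithmetic operations. As in [1], a QR decomposition or SVD of an N×d matrix costs O(Nd²). We make no claim about bit complexity.

## 3. Our Framework

### 3.1. RMC Model

Independently, each position is unobserved with probability 1−p, clean with probability p(1−η), and corrupted with probability pη. Let Ω be the observed set and Ξ ⊆ Ω the corrupted set. We see D = L+S on Ω, where S vanishes outside Ξ. Put γ = 1−2η.

**Theorem 1.** *Let 0 ≤ η < 1/2 and 0 < ε < 1. With probability at least 1−N⁻⁹ over (Ω, Ξ), the following holds simultaneously for every L with rank at most r and max|L_ij| ≤ 1, and every S with |S_ij| ≥ ε on Ξ.*

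*Given the observations and r, p, η, ε, Algorithm 2 succeeds with probability at least 1−N⁻⁹. It then uses*

$$(|\Omega|+N)\cdot\mathrm{poly}\big(r,\,1/\gamma,\,\log N,\,\log(1/\varepsilon)\big)$$

*operations and returns an estimate $\hat L$ such that*

$$\#\{(i,j):|\hat L_{ij}-L_{ij}|>\varepsilon\}\ \le\ \frac{C\,r^2N\log^7N}{p\gamma^2}.\tag{2}$$

*The estimate is stored as O(log²N) factorizations of rank below 2r, each attached to a submatrix. Any entry can be evaluated in O(r+log²N) operations.*

The bound on max|L_ij| is a normalization. For integer data with |L_ij| ≤ M, divide by M, take ε = 1/(3M), and round the rescaled output. All entries except those counted in (2) are then exact.

The random model is used only through the next lemma. Put

$$\omega=\mathbb 1_\Omega/p,\qquad \chi=(\mathbb 1_{\Omega\setminus\Xi}-\mathbb 1_\Xi)/p,\qquad Y^\Xi=\mathbb 1_\Xi/p-\eta\mathbf 1 .$$

**Lemma 2.** *Let pN ≥ log N and κ = C√(N/p), with C large enough. With probability at least 1−N⁻⁹,*

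$$\|\omega-\mathbf 1\|_2\le\kappa,\qquad \|Y^\Xi\|_2\le\kappa,\qquad \langle\chi,\mathrm{abs}(\Delta)\rangle\ge\gamma\|\Delta\|_1-\kappa\|\Delta\|_*\ \text{ for all }\Delta.\tag{3}$$

The proof is in Appendix A. From now on we assume (3), that κ ≤ √(mn), and that N exceeds an absolute constant. Outside these parameter ranges, (2) holds for the zero estimate.

### 3.2. Factorization in Place of Incoherence

The following rescaling is in the spirit of Forster's transform [11]. It is used only in the analysis.

**Lemma 3.** *For every matrix F and all t₁, t₂ > 0 there are line weights c ∈ (0,1] and a factorization F^c = PQᵀ with ‖P‖_F² = ‖Q‖_F² = ‖F^c‖\_\*. The rows of P and Q have squared norms at most t₁ and t₂ respectively, with equality on every line where c < 1.*

Thus the entries of F^c are at most √(t₁t₂) in absolute value. At most ‖F^c‖\_*/t₁ rows and ‖F^c‖\_*/t₂ columns are rescaled.

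Given an estimate $\hat L$ on a submatrix, put ε₀ = ε/N and record its disagreements with the data:

$$Y^0_{ij}=\tfrac1p\,\mathbb 1\big[(i,j)\in\Omega,\ |D_{ij}-\hat L_{ij}|>\varepsilon_0\big]-\eta.\tag{4}$$

**Lemma 4.** *Suppose that on some submatrix $\hat L$ has rank at most 2r, and some Y ≥ Y⁰ (entrywise) has ‖Y‖₂ ≤ 5κ. Then $|\hat L_{ij}-L_{ij}|>\varepsilon$ for only O(r²κ²γ⁻² log N) entries of that submatrix.*

Both lemmas are proved in Appendix B. It remains to cover almost all of the matrix by a few submatrices that pass this test.

### 3.3. Connections to Existing Approaches

The closest work is that of Kelner, Li, Liu, Sidford and Tian [12]. They complete 99% of the rows and columns of any low-rank matrix from N^{1+o(1)}r samples, up to logarithmic factors that include the accuracy. They allow noise of bounded Frobenius norm but not gross errors. We borrow their idea of measuring progress outside unknown exceptional lines. Their dependence on r is better than ours.

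The fast robust methods of [13, 14] need incoherence and an error fraction that decreases with r. Recent analyses of factorized robust PCA [15] and of sample-optimal nonconvex completion [16] also assume incoherence. Worst-case ℓ₀ approximation needs no such assumption. Its algorithms, however, either lose a factor poly(r, log N) in the number of errors [17] or take time doubly exponential in poly(r) [18].

Wang, Zhang and Zhang [19] reweight coherent matrices, building on [20], and test the idea on robust PCA. Their guarantee for estimating the weights depends on the condition number and assumes no gross errors. Rescaling is also used for robust regression with a *known* design [21], whereas both of our factors are unknown. Our inner solver is a Frank–Wolfe method, as in [22]. Our rules for lowering weights and removing lines adapt the filtering method of robust statistics [23, 24].

## 4. Optimization Algorithm

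### 4.1. Formulation

We first work on one a×b submatrix, called a *block*. Each row has mass 1/a and each column has mass 1/b. Write ν(·) for the mass of a set of lines, and for the mass-weighted sum of a function on lines. We use the normalized quantities

$$[A,A']=\frac{\langle A,A'\rangle}{ab},\qquad |A|_1=\frac{\|A\|_1}{ab},\qquad |A|_2=\frac{\|A\|_2}{\sqrt{ab}},\qquad |A|_*=\frac{\|A\|_*}{\sqrt{ab}}.$$

They satisfy [A,A′] ≤ |A|₂|A′|\_* and |A|₁ ≤ |A|\_*.

Fix δ ∈ (0,1] and put θ = c₀γδ/r, with c₀ small. Call the block *large* if ab ≥ κ²/θ². On a large block, (3) gives

$$|\omega-\mathbf 1|_2\le\theta,\qquad [\omega,\mathbf 1]\le2,\qquad [\chi,\mathrm{abs}(\Delta)]\ge\gamma|\Delta|_1-\theta|\Delta|_*.\tag{5}$$

### 4.2. Updating the Factors

Let ψ be the Huber function with ψ(0) = 0 and ψ′(x) = max(−1, min(1, x/θ)). For a residual A known on Ω, put

$$f(X)=[\omega,\psi(A-X)],\qquad G=\omega\circ\psi'(A-X).$$

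An *atom* is a matrix uvᵀ in which u and v have mean square at most 1 and entries at most 1/θ in absolute value.

The procedure **Fit**(A) starts from X = 0 and repeats three steps.

1. By (T4), find u, v of mean square 1 with g := [G, uvᵀ] ≥ |G|₂/2.
2. Set to zero their entries exceeding 1/θ in absolute value, obtaining u₀, v₀. Put Z = 32u₀v₀ᵀ.
3. If [G, Z−X] ≤ θ, return X and g. Otherwise replace X by X+ζ(Z−X), where ζ = 2⁻¹³θ⁶.

The output has the form X = Σ_t λ_t u_t v_tᵀ, a combination of atoms with λ_t ≥ 0 and Σλ_t ≤ 32. Define the *score* of row i as x_i = Σ_t λ_t u_{t,i}², and similarly for columns. Then 0 ≤ x ≤ 32/θ² and ν(x) ≤ 64.

**Lemma 5.** *On a large block, Fit stops after O(θ⁻⁷) steps, and at termination [G,X] ≥ 16|G|₂ − 129θ.*

The proof is in Appendix C.

### 4.3. Reweighting and Rank Adjusting Strategy

The algorithm keeps weights w ∈ (0,1] on the lines. A small weight means that the line is currently fitted at a coarse scale. For a function 0 ≤ s ≤ 1 on lines, **Shrink**(s) replaces w by w/(1+s).

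Put B = ⌈log₂(4/(θ²ε₀))⌉, τ = 1/(500r), and Λ = (B/θ)^C with C large.

---

**Algorithm 1** (recovery on a large block).

Multiply the data by 2^B, and undo this scaling on output. Set $\hat L=0$ and w ≡ 2^{−B}. Repeat the following *round*.

1. Run Fit$((D-\hat L)^w)$. While g > 50θ, call Shrink(θ²x/32) and run Fit again.
2. If ν{w ≤ 1/2} ≤ δ/2, return $\hat L$.
3. Set $\hat L\leftarrow\hat L+X^{1/w}$.
4. While $H=\hat L^w$ has σ_{2r}(H) > 32τ√(ab), do the following.
   * Take the top 2r left and right singular vectors of H. The *leverage* of a line is the sum of its squared coordinates in them. Let z be leverage divided by mass.
   * If the lines with z > Λ have total leverage at least 1/8, *erase* them, that is, set them to zero in $\hat L$.
   * Otherwise call Shrink(s), where s = z/Λ on {z ≤ Λ} and s = 0 elsewhere.
5. Truncate the SVD of H to rank 2r−1, and set $\hat L\leftarrow H^{1/w}$.
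6. Double every weight that is at most 1/2.

---

The matrices $\hat L$, X and H are always stored as factors.

### 4.4. Extension to the Whole Matrix

Algorithm 1 may be wrong on a small unknown set of lines. The procedure **Trim** removes lines until the test of Lemma 4 is passed.

Let q be the least even integer with q ≥ log₂N. Start with Y = Y⁰ on the block, keep the masses fixed, and repeat two steps.

1. Let y be the diagonal of (YYᵀ)^q on rows and the diagonal of (YᵀY)^q on columns. By (T4), compute ŷ with y ≤ ŷ ≤ 2y. Let $\hat T$ be the sum of ŷ over the rows.
2. If $\hat T\le2(4\kappa)^{2q}$, stop. Otherwise remove every line ℓ with $\hat y_\ell\ge\nu(\ell)\hat T/(12\delta)$, setting it to zero in Y.

---

**Algorithm 2.**

Put δ = c₁/log³N, with c₁ small. Let J be the set of all columns. While J is nonempty:

1. Let I be the set of all rows, and set J′ = ∅.
2. While I×J is large:
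   * Run Algorithm 1 and then Trim on I×J. Let I⁻ and J⁻ be the removed rows and columns.
   * Store the estimate for (I∖I⁻)×(J∖J⁻).
   * Set J′ ← J′∪J⁻ and I ← I⁻.
3. Set J ← J′.

Read each entry from the first stored submatrix that contains it. If there is none, return 0.

---

## 5. Theoretical Analysis and Applications

### 5.1. Convergence Analysis

We condition on the success of all uses of (T4). Let $E=L-\hat L$ on the block. The analysis keeps *reference weights* $0<\tilde w\le w$, unknown to the algorithm, under which E is small. A line is *heavy* if $\tilde w\le w/2$.

Call s *accurate* if

$$\nu(s\,\mathbb 1_{\rm heavy})\ \ge\ \max\{\nu(s)/64,\ 1/(8\Lambda)\}.$$

The next lemma shows that whenever the algorithm cannot proceed, it places a fixed share of its weight reduction on heavy lines.

**Lemma 6.** *On a large block:*

1. *If $|E^{\tilde w}|_*\le1$, the argument of Shrink in Step 1 is accurate.*
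2. *If $|E^{\tilde w}|_2\le2\tau$, the argument of Shrink in Step 4 is accurate.*

**Theorem 7.** *Assume (3). Let L have rank at most r and max|L_ij| ≤ 1, and let S vanish outside Ξ. On a large block, Algorithm 1 stops after poly(B/θ) steps. Its output has rank below 2r and is entrywise within ε₀ of L outside a set of lines of mass at most δ.*

Both are proved in Appendix D. The definition of a large block does not involve B. This is why (2) does not depend on the accuracy or on the scales present in L.

**Lemma 8.** *In the setting of Theorem 1, suppose $|\hat L-L|\le\varepsilon_0$ entrywise outside lines of mass at most δ. Then Trim stops after O(log²N) iterations and removes mass O(δ log²N). The remaining matrix has ‖Y‖₂ ≤ 5κ.*

The proof is in Appendix E.

### 5.2. Complexity Analysis and Proof of Theorem 1

By Theorem 7 and Lemma 8, for small c₁ each call to Trim removes mass at most 1/(4 log₂N). So |I| at least halves in each inner iteration, and there are at most 2 log₂N such iterations per outer iteration. It follows that |J′| ≤ |J|/2. Hence there are O(log N) outer iterations and O(log²N) stored submatrices.

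By Lemma 4, the stored submatrices contain O(r²κ²γ⁻² log³N) wrong entries in total.

Now take any entry (i,j), and consider the last outer iteration with j ∈ J. Column j is never removed during it. So (i,j) is covered, unless i lies in the final set I of that iteration, for which |I||J| < κ²/θ². The number of uncovered entries is therefore

$$O(\kappa^2\theta^{-2}\log N)=O\big(r^2N\log^7N/(p\gamma^2)\big).$$

This proves (2).

Every factorization has width at most 2r+O(θ⁻⁷). The matrix G is supported on Ω, and Y is such a matrix plus one of rank one. Each operation above therefore costs (|Ω|+N)·poly(B/θ, log N), and the number of operations is poly(B/θ, log N). Taking β in (T4) to be N⁻⁹ divided by this number gives the stated time and probability. ∎

### 5.3. Application to Errors of Unknown Rate

The exact rate η and the lower bound on |S_ij| are needed only to make Trim fast.

**Corollary 9.** *Suppose only that S vanishes outside Ξ, so that an adversary may leave any part of Ξ uncorrupted. Then (2) holds with the same probabilities if each of the O(log⁴N) iterations of Trim first replaces Y by a solution of the convex program*

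$$\min\{\mathrm{tr}(YY^T)^q:\ Y\ge Y^0\}$$

*on the remaining lines.*

The proof is in Appendix E. We do not claim nearly linear time for this variant.

## 6. Limits of Recovery

**Proposition 10.** *Let m = n, p ≤ 1/2, r ≤ pn and η = 0. For every estimator there is a matrix of rank at most r with entries in {0, ±1} on which the expected number of errors of size at least 1 is at least rn/(16p).*

*Proof.* Take r groups of k = ⌊1/(2p)⌋ ≥ 1/(4p) identical rows, and make all other rows zero. Give each group an independent random sign in each column. Each sign is unobserved with probability at least 1−kp ≥ 1/2. In that case each of its k copies is missed by at least 1 with probability at least 1/2. The expected number of errors is thus at least rkn/4. ∎

So (2) has the right dependence on n and p, up to logarithms.

We next consider adversarial locations. Fix η ∈ (0,1/2). A sample for *learning parity with noise* (LPN) is a pair (y, x·y+e mod 2). The secret x and the vector y are uniform in {0,1}^d, and e is Bernoulli(η).

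The *subexponential LPN assumption* is that for some c > 0 and all large d, no algorithm running in time $2^{d^{1/2+c}}$ distinguishes such samples from uniform ones with advantage $2^{-d^{1/2+c}}$. For comparison, the algorithm of [25] takes time 2^{O(d/log d)}.

**Theorem 11.** *Under this assumption, for a sequence n → ∞ there are random n×n matrices L, of rank n^{o(1)}, and D with the following properties.*

1. *D is obtained from L by flipping each sign independently with probability η, and then changing an expected o(1) fraction of the entries.*
2. *Any polynomial-time algorithm that sees each entry of D with probability 1/2 predicts a random unseen entry of L with error below 1 with probability at most 1/2+o(1).*

The proof, in Appendix F, uses the interpolation idea of Alman and Williams [26]. Daniely [27] used a similar device for learning halfspaces.

## 7. Conclusions

For random sampling and randomly located gross errors of known rate, a factorization method recovers all but Õ(r²n/p) entries of any rank-r matrix in nearly linear arithmetic time. Three limitations remain.

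* The upper and lower bounds differ by a factor r·polylog n, and (2) is informative only for r below γ√(pn)/polylog n.
* The polynomial in the running time has high degree, and we have not tested the method numerically.
* The analysis does not cover arbitrary observation patterns.

## Appendix A: Proof of Lemma 2

The two spectral bounds follow from (T1) and (T3), since √(log N)/p ≤ √(N/p).

For the third bound, let

$$W=\sup_{\|\Delta\|_*\le1}\sum_{ij}(\gamma-\chi_{ij})|\Delta_{ij}|.$$

We have Eχ_ij = γ and |χ_ij| = ω_ij. Let ξ be a matrix of independent signs. Symmetrization, (T2) and (T1) give

$$\mathbb EW\le2\,\mathbb E\sup_{\|\Delta\|_*\le1}\sum\xi_{ij}\omega_{ij}|\Delta_{ij}|\le2\,\mathbb E\|\xi\circ\omega\|_2\le C\sqrt{N/p}.$$

As a function of χ, W is convex, and it is 1-Lipschitz because ‖Δ‖_F ≤ 1. Apply (T3), and extend to all Δ by homogeneity. ∎

## Appendix B: Proofs of Lemmas 3 and 4

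**Proof of Lemma 3.** Minimize

$$\|F^c\|_*-t_1\sum_{\rm rows}\ln c_i-t_2\sum_{\rm columns}\ln c_j$$

over weights in (0,1]. The minimum is attained, because the objective tends to infinity when any weight tends to 0.

Factor F^c = PQᵀ by splitting its singular values evenly. Recall that ‖PQᵀ‖\_* ≤ (‖P‖_F²+‖Q‖_F²)/2 for any factors. So multiplying c_i by x increases the objective by at most

$$(x^2-1)\|P_i\|^2/2-t_1\ln x.$$

This expression vanishes at x = 1 and is nonnegative for every admissible x. Its derivative at 1 is ‖P_i‖²−t₁. The derivative is therefore nonpositive, and it is zero when c_i < 1. The same argument applies to columns. ∎

**Proof of Lemma 4.** Let $E=L-\hat L$, which has rank at most 3r. For t > 0, apply Lemma 3 to F = E/ε with t₁ = t and t₂ = 1/t. Put s = ‖F^c‖\_* and Z = F^c∘F^c.

The factors of Z have rows P_i⊗P_i and Q_j⊗Q_j. Hence

$$\|Z\|_*\le\sqrt{ts\cdot s/t}=s,\qquad \|Z\|_1=\|F^c\|_F^2\ge s^2/(3r).$$

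We have Y−Y^Ξ ≥ χ at positions with |E_ij| > ε₀. At the other positions Y−Y^Ξ ≥ χ−ω and Z_ij ≤ N⁻². Also Σω_ij ≤ 2mn ≤ N². By (3),

$$6\kappa s\ \ge\ \langle Y-Y^\Xi,Z\rangle\ \ge\ \langle\chi,Z\rangle-1\ \ge\ \gamma s^2/(3r)-\kappa s-1.$$

Thus s ≤ k := 24rκ/γ.

An entry with |E_ij| > ε must lie on a rescaled line. So for every t, all such entries are covered by a set R_t of at most k/t rows and a set C_t of at most kt columns.

Let t range over the powers of two. For t < 1/k the set C_t is empty, and for t > k the set R_t is empty. Given a wrong entry (i,j), take the largest t with i ∈ R_t. Then j ∈ C_{2t}. Each product R_t×C_{2t} has at most 2k² entries, and only O(log k) of these products are nonempty. This proves the claim for k ≤ N. For k > N it is trivial. ∎

## Appendix C: Proof of Lemma 5

The function ψ′ is (1/θ)-Lipschitz, the entries of Z−X are at most 64/θ² in absolute value, and [ω,**1**] ≤ 2. So each update lowers f by at least

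$$\zeta\theta-2^{12}\zeta^2/\theta^5=2^{-14}\theta^7.$$

Since ψ is 1-Lipschitz, (5) gives f(0)−f(X) ≤ [ω, abs(X)] ≤ 64. This bounds the number of steps.

The vector u₁ = u−u₀ has mean absolute value at most θ. Since abs(G) ≤ ω, the first bound in (5) gives

$$|[G,u_1v^T]|\le[\omega,\mathrm{abs}(u_1)\,\mathrm{abs}(v)^T]\le2\theta.$$

The same holds for u₀(v−v₀)ᵀ. So [G,Z] ≥ 32(|G|₂/2−4θ), and the stopping rule finishes the proof. ∎

## Appendix D: Proofs of Lemma 6 and Theorem 7

Here L denotes the scaled matrix, whose entries are at most 2^B in absolute value. For a call to Fit, put F = E^w and Δ = X−F.

At a clean position, −G_ijΔ_ij = ω_ijψ′(Δ_ij)Δ_ij ≥ ω_ij(|Δ_ij|−θ). At a corrupted position, −G_ijΔ_ij ≥ −ω_ij|Δ_ij|. Multiply by c_ic_j, sum, and use (5). For **all** line weights 0 ≤ c ≤ 1 we obtain

$$\gamma|\Delta^c|_1\ \le\ \theta|\Delta^c|_*-[G,\Delta^c]+2\theta.\tag{6}$$

When Step 1 ends, |G|₂ ≤ 100θ, and so

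$$\gamma|\Delta^c|_1\ \le\ 101\,\theta|\Delta^c|_*+2\theta.\tag{7}$$

Below, A° denotes A with its heavy lines set to zero. On the other lines, $w<2\tilde w$.

**Proof of Lemma 6, part 1.** We have |F°|\_* ≤ 4, and hence |Δ°|\_* ≤ 36. By (6),

$$[G,X^\circ]=[G,\Delta^\circ]+[G,F^\circ]\le38\theta+4|G|_2.$$

Since |G|₂ > 50θ, Lemma 5 gives

$$[G,X-X^\circ]\ge12|G|_2-167\theta\ge8|G|_2.$$

Thus |X−X°|\_* ≥ 8.

Let h₁ and h₂ be the mass-weighted scores of the heavy rows and of the heavy columns. The factorization of X gives

$$|X-X^\circ|_*\le\sqrt{32h_1}+\sqrt{32h_2}\le8\sqrt{h_1+h_2}.$$

So h₁+h₂ ≥ 1 ≥ ν(x)/64. Finally, θ²/32 ≥ 1/(8Λ).

**Proof of Lemma 6, part 2.** We have H° = (L^w)°−(E^w)°, so σ_{r+1}(H°) ≤ 8τ√(ab). We claim that the heavy lines carry leverage more than r/4.

Write H = UΣVᵀ+H′, where U and V hold the top 2r singular vectors. Put σ = σ_{2r}(H), so that ‖H′‖₂ ≤ σ. Let U_h and V_h keep only the heavy rows of U and V. Since UᵀH′ = 0 and H′V = 0,

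$$U^TH^\circ V=(I-U_h^TU_h)\,\Sigma\,(I-V_h^TV_h)+U_h^TH'V_h.\tag{8}$$

Suppose the claim fails. Then U_hᵀU_h and V_hᵀV_h together have at most r−1 eigenvalues above 1/4. Restrict (8) on each side to the span of the other eigenvectors.

By interlacing, the restriction of Σ has at least r+1 singular values of size at least σ. The first term of (8) then has r+1 singular values of size at least 9σ/16. The second term has norm at most σ/4. Hence

$$\sigma_{r+1}(H^\circ)\ge5\sigma/16>10\tau\sqrt{ab},$$

a contradiction.

When Shrink is called, the lines with z > Λ carry leverage below 1/8. So ν(s𝟙_heavy) ≥ r/(8Λ). The total leverage is 4r, so ν(s) ≤ 4r/Λ. ∎

**Proof of Theorem 7.** We maintain $|E^{\tilde w}|_*\le1$ at the start of each round. Initially take $\tilde w=w$, which gives $|E^{\tilde w}|_*\le\sqrt r\,2^{-B}\le1$. Define the potential

$$\Phi=\nu\big(\log_2(1/w)\big)+256\,\nu\big(\log_2(w/\tilde w)\big)\ \ge\ 0.$$

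Initially Φ = 2B. We follow Φ through the first ⌈8B/δ⌉+1 rounds.

*Shrinking.* At each call to Shrink, replace $\tilde w$ by its minimum with the new w. No singular value of $E^{\tilde w}$ increases. On heavy lines $\tilde w$ is unchanged, and on the others $w/\tilde w$ does not increase. Since s ≤ log₂(1+s) ≤ 2s, an accurate s changes Φ by at most

$$2\nu(s)-256\,\nu(s\mathbb 1_{\rm heavy})\le-1/\Lambda.\tag{9}$$

By Lemma 6, this applies throughout Step 1.

*Step 3.* Put $c=\tilde w/w$. After the update, $E^{\tilde w}=-\Delta^c$ and |Δ^c|\_* ≤ 33. By (7), $|E^{\tilde w}|_1\le C\theta/\gamma$.

Let α_ℓ be the mean absolute entry of $E^{\tilde w}$ on line ℓ. Multiply $\tilde w_\ell$ by min(1, √(τ/α_ℓ)). By Cauchy–Schwarz, for any matrix A whose lines have mean absolute entries α,

$$|[A,uv^T]|\le\Big(\tfrac1a\sum_i\alpha_iu_i^2\Big)^{1/2}\Big(\tfrac1b\sum_j\alpha_jv_j^2\Big)^{1/2}.$$

So the new reference weights give $|E^{\tilde w}|_2\le\tau$. For small c₀, the potential rises by at most

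$$256\,\nu(\alpha)/\tau\le Cr\theta/\gamma\le\delta/8.$$

*Step 4.* When a line is erased, replace its reference weight by $\min(\tilde w,\tau2^{-B})$. On the lines erased in this round E = L, so the entries of $E^{\tilde w}$ there are at most τ in absolute value. The rest of $E^{\tilde w}$ still has normalized spectral norm at most τ. Thus $|E^{\tilde w}|_2\le2\tau$ throughout the step, and (9) applies to every call to Shrink.

To count erasures, put K = H/(τ√(ab)) and Γ = ln det(I+KᵀK). Each round adds at most 32 to |H|₂ and multiplies it by at most 4. So |H|₂ ≤ 2^{O(B/δ)}. The rank of H is at most 2r+O(θ⁻⁷). Hence Γ ≤ poly(B/θ), with a polynomial that does not depend on Λ.

Shrinking does not increase Γ. Deleting a set of rows K_e multiplies the determinant by det(I−M), where

$$M=(I+K^TK)^{-1/2}K_e^TK_e\,(I+K^TK)^{-1/2}.$$

So Γ falls by at least tr M. The top 2r singular values of K exceed 1, so tr M is at least half the leverage of the deleted rows. The same holds for columns. In an erasure, either the rows or the columns carry leverage at least 1/16. Deleting that side first shows that Γ falls by at least 1/32.

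There are therefore poly(B/θ) erasures per round. Each affects mass at most 4r/Λ, and raises Φ by at most 256(4r/Λ)(B+log₂(1/τ)). With the exponent in Λ large enough, their total cost in a round is at most δ/8.

*Steps 5 and 6.* Truncation changes H by at most 32τ in the norm |·|₂. Since $\tilde w\le w$, we get $|E^{\tilde w}|_2\le34\tau$. Now E has rank below 3r, so

$$|E^{\tilde w}|_*\le102\,r\tau\le1/4.$$

Double $\tilde w$ wherever w is doubled. Then $|E^{\tilde w}|_*\le1$ again. The test in Step 2 failed and weights have only decreased since then, so doubling lowers Φ by more than δ/2.

*Termination.* Apart from the gains (9), a completed round lowers Φ by more than δ/4, and a partial round raises it by at most δ/4. So fewer than 8B/δ rounds are completed, and Shrink is called at most (2B+1)Λ times.

*Accuracy.* At termination, F = E^w has rank at most 3r and (7) holds. Apply Lemma 3 with t₁ = θ⁻²√(b/a) and t₂ = θ⁻²√(a/b). Write |F^c|\_* = sθ⁻².

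The rescaled lines have mass at most 2s, and the entries of F^c are at most θ⁻² in absolute value. Hence

$$|F^c|_1\ \ge\ \theta^2\|F^c\|_F^2/(ab)\ \ge\ s^2\theta^{-2}/(3r).$$

Since |X^c|₁ ≤ |X^c|\_* ≤ 32, inequality (7) gives

$$\frac{s^2}{3r}\le\frac{101\,\theta s}{\gamma}+33\,\theta^2.$$

With θ = c₀γδ/r, this implies s² ≤ 303c₀δs+99c₀²δ². So s ≤ δ/4 for small c₀.

Exclude the rescaled lines and the lines with w ≤ 1/2. Their total mass is at most δ. On the remaining entries, |E_ij| ≤ 4|F_ij| ≤ 4θ⁻² ≤ 2^Bε₀. ∎

## Appendix E: Proofs of Lemma 8 and Corollary 9

**Proof of Lemma 8.** Let T = tr(YYᵀ)^q, so that $T\le\hat T\le2T$. When Trim stops, ‖Y‖₂ ≤ 2^{1/(2q)}·4κ ≤ 5κ.

Consider an iteration that does not stop, so that T > (4κ)^{2q}. Let 𝓑 be the set of exceptional lines, and let Π, Π′ be the coordinate projections onto its rows and columns. Put

$$Y'=(I-\Pi)Y(I-\Pi'),\qquad M=(YY^T)^{q-1}Y.$$

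Outside 𝓑, an observed entry disagrees with $\hat L$ in the sense of (4) exactly when it is corrupted, because ε > 2ε₀. So Y′ is a submatrix of Y^Ξ. Hölder's inequality for Schatten norms gives

$$\langle Y',M\rangle\le N^{1/(2q)}\kappa\,T^{1-1/(2q)}\le T/2.\tag{10}$$

We have ⟨Y,M⟩ = T and ⟨ΠY+YΠ′, M⟩ = y(𝓑), the sum of y over 𝓑.

For the remaining term, write Y = UΣVᵀ, P = UᵀΠU and Q = VᵀΠ′V. Since 0 ⪯ P, Q ⪯ I, we have Σ_l P_kl² ≤ P_kk and Σ_l Q_kl² ≤ Q_kk. Young's inequality and the symmetry of P and Q give

$$|\langle\Pi Y\Pi',M\rangle|\le\sum_{k,l}\sigma_k\sigma_l^{2q-1}|P_{kl}Q_{kl}|\le\sum_k\sigma_k^{2q}\sum_l\frac{P_{kl}^2+Q_{kl}^2}{2}\le\frac{y(\mathcal B)}2.$$

Therefore T ≤ T/2+(3/2)y(𝓑), that is, y(𝓑) ≥ T/3.

The lines of 𝓑 that are kept carry at most $\delta\hat T/(12\delta)\le T/6$ of this sum. So either the removed rows or the removed columns carry at least T/12.

For A ⪰ 0 and an orthogonal projection R, we have tr(RAR)^q ≤ tr(RA^q). This is Jensen's inequality in an eigenbasis of RAR. Hence the iteration multiplies T by at most 11/12.

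Initially T ≤ N(3N)^{2q}, so there are O(log²N) iterations. Each removes mass at most $12\delta\sum_\ell\hat y_\ell/\hat T\le36\delta$. ∎

**Proof of Corollary 9.** Theorem 7 and Lemma 4 do not use the lower bound on |S_ij|. In Lemma 8 it is used only for (10).

At a solution of the convex program, M is a positive multiple of the gradient. So M ≥ 0, and M vanishes wherever Y > Y⁰. Outside 𝓑 we still have Y⁰ ≤ Y^Ξ. Therefore

$$\langle Y',M\rangle\le\langle(I-\Pi)Y^\Xi(I-\Pi'),M\rangle,$$

and (10) follows as before. After lines are removed, the restriction of Y is feasible for the next program, so solving again does not increase T. The rest of the argument is unchanged. ∎

## Appendix F: Proof of Theorem 11

Let $n=\lfloor2^{d^{1/2+c/2}}\rfloor$ and k = √(d ln d). Choose a polynomial P of degree at most 2k with P(z) = (−1)^z for all integers z such that |z−d/4| ≤ k.

Draw x₁,…,x_n, y₁,…,y_n uniformly from {0,1}^d, and draw independent Bernoulli(η) variables e_ij. Set

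$$L_{ij}=P(x_i\cdot y_j),\qquad D_{ij}=(-1)^{x_i\cdot y_j+e_{ij}}.$$

Expanding in monomials gives rank L ≤ (d+1)^{2k} = n^{o(1)}. By Hoeffding's inequality, $L_{ij}\ne(-1)^{x_i\cdot y_j}$ with probability at most 2/d². This proves part 1.

Suppose that for some ξ > 0 and infinitely many d, an algorithm succeeds in part 2 with probability 1/2+ξ. The sign of its prediction then equals $(-1)^{x_i\cdot y_j}$ with probability at least 1/2+ξ−o(1). At an unseen position, e_ij is independent of the observations and of all x_i, y_j. So that sign equals D_ij with probability at least 1/2+γξ−o(1).

If D is instead a uniform sign matrix, this probability is exactly 1/2. We can thus distinguish D from uniform with constant advantage.

Each row of D encodes n LPN samples with its own secret. Replacing the rows by uniform ones one at a time gives an LPN distinguisher with advantage Ω(1/n) and running time poly(n). This contradicts the assumption. ∎
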